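# On the universality of the Douglas–Rachford splitting algorithm for convex feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abbaszadehpeivasti and Zamani showed that a pair of lines attains the worst-case residual of the Douglas–Rachford splitting (DRS) algorithm over all monotone inclusions. We show that feasibility problems reproduce the entire dynamics of the algorithm. For every solvable monotone inclusion there are a subspace and a convex cone whose DRS iterates follow those of the inclusion, to any prescribed accuracy, uniformly over all iterations. Every method built from the Douglas–Rachford operator by continuous rules therefore has exactly the same worst case on feasibility problems as on monotone inclusions. If a slowdown is allowed, the systems $Cx=0$, $x\ge0$ are already universal: powers of their Douglas–Rachford operators approximate every nonexpansive map with a fixed point. In $\ell^2$, the algorithm can fail to converge in norm on such a system. Finally, we determine the exact complexity of convex feasibility when the two projections may be used separately.

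**Keywords:** Douglas–Rachford splitting, convex feasibility, performance estimation, norm convergence

## 1. Introduction

Let $A$ and $B$ be maximally monotone operators on a real Hilbert space $H$. We study the inclusion
$$\text{find } x\in H \text{ with } 0\in Ax+Bx. \tag{1}$$
When $B=N_P$ and $A=N_Q$ are the normal cone operators of closed convex sets, it becomes the convex feasibility problem
$$\text{find } x\in P\cap Q. \tag{2}$$
A standard method for both problems is the DRS algorithm of Lions and Mercier [18].

> **Algorithm 1** (DRS).
> **Parameters:** stepsize $\gamma>0$ and relaxation factor $\lambda\in(0,2]$.
> **Input:** $w^1\in H$.
> For $k=1,2,\dots$:
> i) $x^k=J_{\gamma B}(w^k)$;
> ii) $y^k=J_{\gamma A}(2x^k-w^k)$;
> iii) $w^{k+1}=w^k+\lambda(y^k-x^k)$.

Equivalently, $w^{k+1}=T_\lambda w^k$, where
$$T_\lambda=(1-\tfrac\lambda2)I+\tfrac\lambda2S,\qquad S=R_{\gamma A}R_{\gamma B}.$$
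We refer to $T_\lambda$ as the DR operator. The map $S$ is nonexpansive. By Minty's theorem, every nonexpansive map on $H$ arises in this way, already with $B=0$ [6]. Solvable instances of (1) are therefore described by the following assumption.

**Assumption 1.** The map $S:H\to H$ is nonexpansive and has a fixed point $w^\star$.

Many analyses of DRS use nothing beyond Assumption 1. In applications, however, $A$ and $B$ are usually subdifferentials or normal cones, which satisfy additional inequalities. Can those inequalities improve the guarantees?

For one method and one criterion, Abbaszadehpeivasti and Zamani [1] showed that they cannot. Two lines in the plane attain Lieder's bound [16]
$$\|T_1w^N-w^N\|^2\le \frac{(N-1)^{N-1}}{N^N}\|w^1-w^\star\|^2 .$$
Earlier, Davis and Yin [12] used two subspaces to show that the exponent of this rate is optimal. Performance estimation [13, 22] allows such questions to be examined one method at a time. Smoothness of one term does give better rates; see Liu and Hu [19] for sharp bounds.

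We answer the question for all methods that use the DR operator through continuous rules, and for all continuous criteria. Section 2 fixes the notation. Section 3 proves that problem (2) is universal and deduces the equality of worst cases. Section 4 treats the nonnegative orthant, for which universality holds after a slowdown and norm convergence can fail. Section 5 gives an exactly optimal method for (2) that uses the two projections separately.

## 2. Terminology and notation

We write $J_A=(I+A)^{-1}$ and $R_A=2J_A-I$. For a nonempty closed convex set $Q$, the projection is $\Pi_Q$ and the reflection is $R_Q=2\Pi_Q-I$. Reflections are nonexpansive. If $Q$ is a cone, then $x=\Pi_Qw$ if and only if
$$x\in Q,\qquad \langle w-x,x\rangle=0,\qquad \langle w-x,y\rangle\le0\quad\text{for all }y\in Q. \tag{3}$$
In that case $\|R_Qw\|=\|w\|$. The reflection in the nonnegative orthant is the coordinatewise absolute value $w\mapsto|w|$. These facts can be found in [6].

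Operators of a feasibility problem carry a hat:
$$\hat S=R_QR_P,\qquad \hat T_\lambda=(1-\tfrac\lambda2)I+\tfrac\lambda2\hat S .$$
An *embedding* is a distance-preserving affine map between Hilbert spaces.

**Definition 1.** A family of pairs $(w_i,v_i)$ in a Hilbert space is *admissible* if
$$\|v_i\|=\|w_i\|\quad\text{and}\quad\langle v_i,v_j\rangle\ge\langle w_i,w_j\rangle\qquad\text{for all }i,j.$$

## 3. Universality of convex feasibility problems

The DR operator of two subdifferentials need not be a proximal map [7]. We show that, up to a small error, it can contain the DR operator of any inclusion.

Two known ideas enter the proof. The first is to double the space in order to represent a nonsymmetric map by a convex object, as in Ghoussoub's self-dual Lagrangians [14] and the proof of Kirszbraun's theorem in [4]. The second is the homogenization of monotone maps due to Andersen and Ye [2].

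**Lemma 1.** *Let $(w_i,v_i)$ be a family of pairs in a Hilbert space $Z$, and let $P=\{(u,u):u\in Z\}$. The family is admissible if and only if there is a closed convex cone $Q\subseteq Z\times Z$ with*
$$R_QR_P(w_i,0)=(v_i,0)\qquad\text{for all }i.$$
*For a finite admissible family, $Q$ can be taken finitely generated.*

*Proof.* For any cone $Q$, the map $R_QR_P$ is nonexpansive and preserves norms. This gives necessity.

For sufficiency, let $Q$ be the closed convex cone generated by the vectors $(v_j,w_j)$. We have $R_P(w_i,0)=(0,w_i)$ and
$$(0,w_i)=\tfrac12(v_i,w_i)+\tfrac12(-v_i,w_i).$$
By admissibility, $\langle(-v_i,w_i),(v_j,w_j)\rangle\le0$ for all $j$, with equality for $j=i$. Hence (3) gives $\Pi_Q(0,w_i)=\frac12(v_i,w_i)$, that is, $R_Q(0,w_i)=(v_i,0)$. ∎

**Theorem 1.** *Let Assumption 1 hold and let $\varepsilon>0$. There are a closed subspace $P$ and a closed convex cone $Q$ in $(H\times\mathbb R)^2$, and an embedding $\iota$ of $H$ into this space, such that*
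$$\|\hat S\iota(w)-\iota(Sw)\|\le\varepsilon\left(\|w-w^\star\|^2-\|Sw-w^\star\|^2\right)\qquad\text{for all }w\in H. \tag{4}$$
*In particular, $\iota(w^\star)$ is a fixed point of $\hat S$. For any $w^1\in H$ and any $\lambda_k\in(0,2]$, the sequences*
$$w^{k+1}=T_{\lambda_k}w^k,\qquad \hat w^{k+1}=\hat T_{\lambda_k}\hat w^k,\qquad \hat w^1=\iota(w^1),$$
*satisfy*
$$\sup_{k\ge1}\|\hat w^k-\iota(w^k)\|\le\varepsilon\|w^1-w^\star\|^2. \tag{5}$$
*If (4) is required at only finitely many points, $Q$ can be taken finitely generated.*

*Proof.* Translate so that $w^\star=0$, and put $M=1/(2\varepsilon)$. For $w\in H$ define
$$\eta(w)=\frac{\|w\|^2-\|Sw\|^2}{4M}\ge0,\qquad w^-=(w,M-\eta(w)),\qquad w^+=(Sw,M+\eta(w)). \tag{6}$$
For all $w,u\in H$,
$$
\begin{aligned}
\langle w^+,u^+\rangle-\langle w^-,u^-\rangle
&=\langle Sw,Su\rangle-\langle w,u\rangle+2M(\eta(w)+\eta(u))\\
&=\tfrac12\left(\|w-u\|^2-\|Sw-Su\|^2\right).
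\end{aligned}
$$
This quantity is nonnegative, and it vanishes for $u=w$. Thus the pairs $(w^-,w^+)$ are admissible. Apply Lemma 1 to all of them, or to the finitely many that are required.

Set $\iota(w)=((w,M),0)$. Since $\hat S$ is nonexpansive and $\hat S(w^-,0)=(w^+,0)$,
$$\|\hat S\iota(w)-\iota(Sw)\|\le\|\iota(w)-(w^-,0)\|+\|(w^+,0)-\iota(Sw)\|=2\eta(w).$$
This is (4).

Convexity of the squared norm gives
$$\tfrac{\lambda_k}{2}\left(\|w^k\|^2-\|Sw^k\|^2\right)\le\|w^k\|^2-\|w^{k+1}\|^2 .$$
As $\iota$ is affine and $\hat T_{\lambda_k}$ is nonexpansive, (4) yields
$$\|\hat w^{k+1}-\iota(w^{k+1})\|\le\|\hat w^k-\iota(w^k)\|+\varepsilon\left(\|w^k\|^2-\|w^{k+1}\|^2\right).$$
Summing over $k$ proves (5). ∎

The same two sets serve all starting points and all relaxation schedules. For $H=\mathbb R^n$ they lie in $\mathbb R^{2n+2}$.

### 3.1. Worst-case performance

By a *DR-based method* we mean a recursion
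$$g^k=w^k-T_1w^k,\qquad w^{k+1}=w^1-\sum_{i=1}^kh_{k,i}\,g^i, \tag{7}$$
where each $h_{k,i}$ is a function of the Gram matrix of $g^1,\dots,g^k$. The method is *continuous* if these functions are continuous. Constant coefficients cover relaxation schedules, momentum, Halpern's iteration, averaging and scheduled restarts. Anderson acceleration with a fixed positive regularization is also continuous.

A *criterion* is a continuous function of the Gram matrix of $w^1-w^\star,g^1,\dots,g^N$. Its *worst case* over a class of problems is its supremum over all finite-dimensional problems in the class, all fixed points $w^\star$, and all $w^1$ with $\|w^1-w^\star\|\le\rho$.

**Theorem 2.**

i) *For every continuous DR-based method, every $N$ and $\rho$, and every criterion, the worst case over monotone inclusions equals the worst case over feasibility problems formed by a subspace and a polyhedral cone.*

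ii) *Consider a run of any DR-based method, continuous or not, on a solvable inclusion in $\mathbb R^n$. If $g^1,\dots,g^N$ are linearly independent, some subspace and polyhedral cone in $\mathbb R^{2n}$ produce exactly the same run and fixed point, up to an embedding.*

*Proof.* i) Feasibility problems are monotone inclusions, which gives one inequality. For the other, fix a run on an inclusion. Apply Theorem 1 at the points $w^\star,w^1,\dots,w^N$, and run the method on the resulting polyhedral problem from $\hat w^1=\iota(w^1)$. The point $\iota(w^\star)$ is fixed, and the initial distance is unchanged.

Let $\iota_0$ be the linear part of $\iota$. Since $I-\hat T_1$ is nonexpansive, (4) gives
$$\|\hat g^k-\iota_0g^k\|\le\|\hat w^k-\iota(w^k)\|+\tfrac\varepsilon2\|w^k-w^\star\|^2 .$$
Induction on $k$, using (7) and continuity of the coefficients, shows that both sides tend to zero as $\varepsilon\to0$, for each $k\le N$. The Gram matrices therefore converge, and so do the values of the criterion.

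ii) By linear independence, the equations
$$2\langle w^k-Sw^k,p\rangle=\|w^k\|^2-\|Sw^k\|^2,\qquad k=1,\dots,N,$$
have a solution $p$. They state that $\|w^k-p\|=\|Sw^k-p\|$. Since $S$ is nonexpansive, the pairs $(w-p,Sw-p)$ with $w\in\{w^\star,w^1,\dots,w^N\}$ are admissible. Apply Lemma 1 and take $\iota(w)=(w-p,0)$. ∎

The same worst case is shared by every intermediate class, including the minimization of a sum of two closed proper convex functions. Thus, in a performance estimation problem for (7), the interpolation inequalities for convex functions or convex sets never improve on nonexpansiveness alone.

The cone in Theorem 2 cannot be replaced by a second subspace, as the next example shows.

**Example 1.** Let $\bar w$ be the average of the first $N$ DRS iterates, with $\lambda=1$ and $\|w^1-w^\star\|\le1$. For two subspaces, linearity gives
$$\|\bar w-T_1\bar w\|=\|w^1-w^{N+1}\|/N\le2/N .$$
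Now put $\zeta=\exp((-1+2\pi \mathrm i)/N)$, $s=2\zeta-1$ and $\Gamma=\{0,1,\zeta,\dots,\zeta^{N-1}\}$. Then $1-|s|^2=4/N+O(N^{-2})$. For large $N$, the map
$$S(z,h)=\left(sz,\ \sqrt{1-|s|^2}\,\operatorname{dist}(z,\Gamma)\right)$$
is nonexpansive on $\mathbb C\times\mathbb R$ and fixes $0$. From $w^1=(1,0)$ we obtain $w^k=(\zeta^{k-1},0)$ for $k\le N$. Hence $\bar w=(\bar z,0)$, where
$$|\bar z|\to\frac{1-e^{-1}}{\sqrt{1+4\pi^2}}=0.099\ldots$$
The nonzero points of $\Gamma$ have modulus at least $e^{-1}$, so $\operatorname{dist}(\bar z,\Gamma)=|\bar z|$ for large $N$. The last coordinate then gives $\|\bar w-T_1\bar w\|>0.09/\sqrt N$. By Theorem 2, the same inequality holds for some subspace and polyhedral cone.

As in [1], the initial distance is measured to a fixed point of the DR operator. Such a point need not belong to $P\cap Q$. The next proposition, applied to $S=0$ on $\mathbb R$, shows that Theorem 1 would be false if we demanded $\iota(w^\star)\in P\cap Q$.

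**Proposition 1.** *There is an absolute constant $\varepsilon_0>0$ such that*
$$\max_{0\le t\le1}\|R_QR_P(tb)\|\ge\varepsilon_0$$
*for all closed convex sets $P,Q$ containing $0$ and all unit vectors $b$.*

*Proof.* Put $w(t)=tb$, $u=R_Pw$ and $v=R_Qu$. These curves are $1$-Lipschitz. With $x=\Pi_Pw$, the function $s\mapsto\langle w(t)-x(t),x(s)\rangle$ is maximal at $s=t$. The same holds for $Q$. Hence, almost everywhere,
$$\langle w-u,w'+u'\rangle=0,\qquad\langle u-v,u'+v'\rangle=0 .$$
Set $a=\langle u,b\rangle$ and $\psi=\frac12\|v\|^2-\langle u,v\rangle$. Adding the two identities gives
$$\frac1t+\Big(\frac at\Big)'=\frac{\psi'+2\langle v,u'\rangle}{t^2}.$$
Integrate over $[1/25,1]$. Since $|a(t)|\le t$, the left side gives at least $\ln25-2>1$. If $\|v\|\le\varepsilon\le1$ throughout, then $|\psi|\le2\varepsilon$ and $|\langle v,u'\rangle|\le\varepsilon$. Integration by parts bounds the integral of the right side by an absolute constant times $\varepsilon$. ∎

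## 4. Linear feasibility problems in standard form

The cone in Theorem 1 depends on the inclusion, and projecting onto it may be expensive. We now fix $Q$ to be the nonnegative orthant and consider
$$\text{find } x\in P \text{ with } x\ge0, \tag{8}$$
where $P$ is a closed subspace. The only nonlinear operation in Algorithm 1 is then the coordinatewise positive part.

We need two lemmas. The first is related to the self-dual reformulation used in [21].

**Lemma 2.** *Let $Z$ be $\mathbb R^s$ or $\ell^2$, and let $W:Z\to Z$ be a linear isometry, not necessarily onto. Put $Lu=(u,u)/\sqrt2$. There is an instance of (8) in $Z\times Z$ such that*
$$\hat SLu=L|Wu|\quad\text{and}\quad L^*\Pi_PLu=\tfrac12u\qquad\text{for all }u\in Z.$$

*Proof.* Put $L'u=(u,-u)/\sqrt2$. The isometries $L$ and $L'$ have orthogonal ranges. Let $P=\{Lu+L'Wu:u\in Z\}$, which is closed. The vector $Lu-L'Wu$ is orthogonal to $P$, so
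$$\Pi_PLu=\tfrac12(Lu+L'Wu),\qquad R_PLu=L'Wu .$$
Finally, $|L'Wu|=L|Wu|$. ∎

A *fold* is the reflection in a half-space through the origin,
$$\sigma_b(y)=y+2\max\{0,-\langle b,y\rangle\}\,b,\qquad\|b\|=1 .$$
A *layer* is a fold followed by an orthogonal map. Layers are nonexpansive, norm-preserving and positively homogeneous. The next proof follows a path of Gram matrices, a device familiar from the Kneser–Poulsen problem [8].

**Lemma 3.** *Let $(p_i,p_i')$, $0\le i\le q$, be admissible pairs in $\mathbb R^r$, where $q\ge1$ and $r\ge q+2$. Suppose that $p_0=p_0'$ and that each of the families $(p_i)$ and $(p_i')$ is linearly independent. Then there are layers $f_1,\dots,f_D$, each fixing $p_0$, such that $f_D\circ\dots\circ f_1$ maps every $p_i$ to $p_i'$.*

*Proof.* Let $G$ and $G'$ be the two Gram matrices, and choose $\tau>0$ with $G,G'\succeq2\tau I$. The matrix $\Delta=G'-G$ has nonnegative entries and zero diagonal. Choose a positive integer $K$ with $\sum_{i,j}\Delta_{ij}/K\le\tau$.

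We pass from $G$ to $G'$ in $K$ rounds. In each round we take the pairs $i<j$ one at a time, and raise the entries $(i,j)$ and $(j,i)$ by $\Delta_{ij}/K$. Every intermediate matrix is within spectral distance $\tau$ of the segment $[G,G']$, and is therefore $\succeq\tau I$.

Each such change is realized by one layer. Let $y_0=p_0,y_1,\dots,y_q$ be the current vectors, and let $2a^2=\Delta_{ij}/K$. The least-norm solution of
$$\langle b,y_i\rangle=a,\qquad\langle b,y_j\rangle=-a,\qquad\langle b,y_l\rangle=0\quad(l\ne i,j)$$
has squared norm at most $2a^2/\tau\le1$. Since $r\ge q+2$, we can add a vector orthogonal to all the $y_l$ to obtain a unit solution $b$.

The fold $\sigma_b$ replaces the component along $b$ by its absolute value. It therefore raises $\langle y_i,y_j\rangle$ by $2a^2$ and leaves the other inner products unchanged. Follow it by an orthogonal map that returns $\sigma_b(y_0)$ to $p_0$.

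After the last round the Gram matrix is $G'$, so an orthogonal map takes the current vectors to the $p_i'$. This map fixes $p_0$, and we absorb it into the last layer. ∎

**Theorem 3.** *Let Assumption 1 hold with $H=\mathbb R^n$, and let $\lambda\in(0,2]$ and $\rho,\varepsilon>0$. There are integers $d$ and $m$, an instance of (8) in $\mathbb R^d$, and an embedding $\iota:\mathbb R^n\to\mathbb R^d$ such that $\hat T_\lambda$ fixes $\iota(w^\star)$ and*
$$\|\hat T_\lambda^{\,m}\iota(w)-\iota(Sw)\|\le\varepsilon\qquad\text{whenever }\|w-w^\star\|\le\rho .$$

*Proof.* Assume $w^\star=0$, and put $\delta=\varepsilon/7$ and $t=\lambda/2$.

*Step 1: approximation by layers.* Let $w_0=0,w_1,\dots,w_q$ be a $\delta$-net of the ball of radius $\rho$, with $q\ge1$. Use (6) with $M\ge\rho^2/(4\delta)$, so that $\eta\le\delta$ on the ball. Let $e_1,\dots,e_q$ be the standard basis of $\mathbb R^q$, and let $e_0=0$. In $\mathbb R^r$, with $r=n+1+q$, set
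$$p_i=(w_i^-,\delta e_i),\qquad p_i'=(w_i^+,\delta e_i).$$
These pairs are admissible, both families are linearly independent, and $p_0=p_0'$. Lemma 3 gives a composition $F=f_D\circ\dots\circ f_1$ with $Fp_i=p_i'$.

Write $\kappa(w)=(w,M,0)$. For $\|w\|\le\rho$, choose $i$ with $\|w-w_i\|\le\delta$. Then
$$\|F\kappa(w)-\kappa(Sw)\|\le\|\kappa(w)-p_i\|+\|p_i'-\kappa(Sw)\|\le6\delta. \tag{9}$$

*Step 2: running the layers by one averaged map.* We place the layers on a long ring. Let $\ell>D$, put $f_j=I$ for $D<j\le\ell$, and extend the $f_j$ periodically. On $(\mathbb R^r)^\ell$, with indices modulo $\ell$, define
$$(\mathcal Gy)_j=f_j(y_{j-1}),\qquad \mathcal G_t=(1-t)I+t\mathcal G .$$
Fix $z\in\mathbb R^r$ and let $y^k=\mathcal G_t^k(z,\dots,z)$, regarded as a periodic sequence on $\mathbb Z$. Every block $y_j^k$ has norm at most $\|z\|$.

Put $s_j=z$ for $j\le0$ and $s_j=f_j(s_{j-1})$ for $1\le j\le\ell$. The relation $s_j=f_j(s_{j-1})$ then holds for all $D-\ell<j\le\ell$. For these $j$,
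$$\|y_j^{k+1}-s_j\|\le(1-t)\|y_j^k-s_j\|+t\|y_{j-1}^k-s_{j-1}\| .$$
Let $X_k$ be a binomial random variable with parameters $k$ and $t$. We claim that
$$\|y_j^k-s_j\|\le2\|z\|\,\Pr\{j-X_k\notin(D-\ell,0]\}\qquad(j\le\ell). \tag{10}$$
The claim holds for $k=0$. It also holds for $j\le D-\ell$, where the probability is one. The other cases follow by induction from the preceding inequality.

Take $m=\lfloor\ell/t\rfloor$. At most $|X_m-\ell|+D$ indices $j\in\{1,\dots,\ell\}$ satisfy $j-X_m\notin(D-\ell,0]$. Moreover, $\mathbb E|X_m-\ell|\le\sqrt\ell+1$, and $s_j=Fz$ for $D\le j\le\ell$. Hence (10) gives
$$\frac1\ell\sum_{j=1}^\ell\|y_j^m-Fz\|^2\le4\|z\|^2\,\frac{\sqrt\ell+2D+1}{\ell}.$$
Let $Ez=(z,\dots,z)/\sqrt\ell$. The map $\mathcal G_t$ is positively homogeneous, so for sufficiently large $\ell$,
$$\|\mathcal G_t^mE\kappa(w)-EF\kappa(w)\|\le\delta\qquad(\|w\|\le\rho). \tag{11}$$
Also, $\mathcal G_t$ fixes $E\kappa(0)$, because every layer fixes $p_0=\kappa(0)$.

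*Step 3: realization as an instance of (8).* Put $s=r\ell$. We can write $\mathcal G=U_2\sigma U_1$, where $U_1,U_2$ are orthogonal on $\mathbb R^s$ and $\sigma$ takes the absolute value of the first $D$ coordinates.

Choose an orthogonal map $O$ on $\mathbb R^{s+1}$ that fixes the first $D$ basis vectors and sends the last one to
$$(\underbrace{0,\dots,0}_{D},1,\dots,1)/\sqrt{s+1-D}.$$
If $h\ge\sqrt{s+1}\,\|y\|$, the last $s+1-D$ coordinates of $O(y,h)$ are nonnegative, so $|O(y,h)|=O(\sigma y,h)$. With $V_1=O(U_1\oplus1)$ and $V_2=(U_2\oplus1)O^*$, it follows that
$$(\mathcal Gy,h)=V_2|V_1(y,h)| .$$
Apply Lemma 2 with $W=V_1V_2$. Fix $h=\sqrt{(s+1)(\rho^2+M^2)}$ and define $\iota(w)=LV_2^*(E\kappa(w),h)$. Since $\mathcal G_t$ does not increase norms,
$$\hat T_\lambda^{\,k}\iota(w)=LV_2^*(\mathcal G_t^kE\kappa(w),h)\qquad(k\ge0,\ \|w\|\le\rho).$$
The theorem follows from (9) and (11). ∎

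Iterating the estimate gives $\|\hat T_\lambda^{\,km}\iota(w)-\iota(S^kw)\|\le k\varepsilon$. We may take for $S$ the DR operator of any solvable inclusion. Every finite DRS trajectory therefore appears, to any accuracy, as every $m$-th iterate of DRS on a system $Cx=0$, $x\ge0$.

For $\lambda=2$ we have $\hat T_2w=|R_Pw|$. Thus networks with orthogonal weights and absolute-value activation approximate every Euclidean $1$-Lipschitz map on a ball. Anil, Lucas and Grosse [3] proved an approximation theorem of this kind under $\infty$-norm constraints and left the Euclidean case open.

The slowdown $m$ cannot be bounded, however large the dimension. To show this we use a theorem of Bourdaud and Meyer [10]: for $0<s<3/2$ there is a constant $C_s$ with $\||u|\|_{H^s(\mathbb R)}\le C_s\|u\|_{H^s(\mathbb R)}$ for all real $u\in H^s(\mathbb R)$.

**Proposition 2.** *There is an absolute constant $C_0>1$ with the following property. Let $q\ge2$ be an integer and let $S(t)=\sin(2\pi qt)/(2\pi q)$. If an instance of (8) in $\mathbb R^d$ and an embedding $\iota:\mathbb R\to\mathbb R^d$ satisfy*
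$$\|\hat T_\lambda^{\,m}\iota(t)-\iota(S(t))\|\le\frac1{20q}\qquad(0\le t\le1),$$
*then $C_0^m\ge0.4\,q^{1/4}$.*

*Proof.* For a curve $u:[0,1]\to\mathbb R^d$, define the seminorm
$$[u]^2=\int_0^1\|u'\|^2+\int_0^1\!\!\int_0^1\frac{\|u'(s)-u'(t)\|^2}{|s-t|^{3/2}}\,ds\,dt .$$
It is invariant under orthogonal maps, and its square is additive over coordinates.

We claim that $[\,|u|\,]\le C_0[u]$ for an absolute constant $C_0>1$. It suffices to treat scalar $u$. If $u$ has no zero, then $|u|=\pm u$. Otherwise $\|u\|_{L^2}\le\|u'\|_{L^2}$, so $[u]$ controls the $H^{5/4}(0,1)$ norm. Extending $u$ boundedly to $\mathbb R$ and applying the cited theorem proves the claim. Since $[\iota]=1$, we obtain $[\hat T_\lambda^{\,m}\circ\iota]\le C_0^m$.

Let $\varphi(t)=\langle\hat T_\lambda^{\,m}\iota(t)-\iota(0),\iota(1)-\iota(0)\rangle$. Then $|\varphi-S|\le1/(20q)$ on $[0,1]$. Consider the $2q-1$ intervals of length $1/(2q)$ between consecutive extrema of $S$. The means of $\varphi'$ on them alternate in sign and have modulus at least $2/\pi-1/5>0.4$.

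By Jensen's inequality, each pair of adjacent intervals contributes at least $0.8^2(2q)^{-2}q^{3/2}$ to the double integral. There are at least $q$ such pairs. Hence $C_0^{2m}\ge[\varphi]^2\ge0.16\sqrt q$. ∎

### 4.1. Failure of norm convergence

For $\lambda\in(0,2)$, the sequence $w^k$ converges weakly [6, 18]. Bùi and Combettes [11] showed that norm convergence can fail for (1), but one of their operators is not a normal cone. Theorem 1 turns any such example into a feasibility problem, because a sufficiently small uniform perturbation of a non-Cauchy sequence is not Cauchy.

We now prove that the failure occurs even for (8). This is the setting in which Borwein, Sims and Tam [9] gave sufficient conditions for norm convergence. The proof uses the curve from Hundal's example [15], separated time scales in the spirit of Baillon [5], and the isometric dilation of Sz.-Nagy [24].

**Theorem 4.** *For every $\lambda\in(0,2)$ there are a closed subspace $P\subseteq\ell^2$ and a starting point such that neither of the sequences $w^k$ and $x^k$ generated by Algorithm 1 for (8) converges in norm.*

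*Proof.* *Step 1: a polygon.* Let $e_0,e_1,\dots$ be the standard basis of $\ell^2$. Let $\omega:[0,\infty)\to\ell^2$ traverse at unit speed the arcs
$$\cos\theta\,e_s+\sin\theta\,e_{s+1},\qquad0\le\theta\le\pi/2,\qquad s=0,1,\dots$$
Divide arc $s$ into $2^{s+3}$ equal pieces, and let $0=t_0<t_1<\cdots$ be all the division times. Put
$$r_0=1,\qquad r_l=r_{l-1}\cos(t_l-t_{l-1}),\qquad p_l=r_l\,\omega(t_l).$$
Since $\frac12\sum_l(t_l-t_{l-1})^2=\pi^2/32$, we have $r_l\ge1/2$.

For $l\ge1$, let $a_l$ be the left derivative of $\omega$ at $t_l$, and put $\delta_l=r_{l-1}\sin(t_l-t_{l-1})$. Then
$$p_{l-1}=p_l-\delta_la_l,\qquad\langle a_l,p_l\rangle=0,\qquad\langle a_l,p_j\rangle\ge0\quad(j\ge l). \tag{12}$$
For the last inequality, take the tangent at angle $\theta$ and a later point of $\omega$ at angle $\theta'$. Their inner product is $\sin(\theta'-\theta)$ on the same arc, $\cos\theta\cos\theta'$ on the next arc, and zero afterwards.

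*Step 2: an iteration that follows the polygon.* Let $\varepsilon=1/100$ and $c_1=\varepsilon/2$. Given $c_l$, choose an integer $N_l\ge1$ with $(1-\lambda c_l^2)^{N_l}\le\varepsilon2^{-l}$, and set $c_{l+1}=c_l/(2N_l)$. Then
$$N_l\sum_{i>l}c_i\le c_l\le\varepsilon2^{-l}.$$
Define $(Cx)_l=c_l\langle a_l,x\rangle$ and $Ex=(x,Cx)$, so that $\|x\|\le\|Ex\|\le2\|x\|$. Let $V\subseteq\ell^2\times\ell^2$ be the range of $E$, and consider the nonexpansive map
$$\Phi(z)=(1-\tfrac\lambda2)z+\tfrac\lambda2\Pi_V|z| .$$
For $z\in V$ we have $\Phi(z)=z+\lambda\Pi_V\max\{-z,0\}$.

Let $b_l$ be the $l$-th basis vector of the second factor. Since $(c_la_l,-b_l)$ is orthogonal to $V$,
$$\Pi_V(0,b_l)=c_l\big(Ea_l-\Pi_V(0,Ca_l)\big).$$
Take $x=p_l-\delta a_l$ with $0\le\delta\le\delta_l$. By (12), $x\ge0$, $\|x\|\le1$, $\langle a_i,x\rangle\ge0$ for $i<l$, and $\langle a_l,x\rangle=-\delta$. Therefore
$$\big\|\Phi(Ex)-E\big(p_l-(1-\lambda c_l^2)\delta a_l\big)\big\|\le\lambda c_l^2\delta\,\|Ca_l\|+2\sum_{i>l}c_i .$$
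Apply this estimate $N_l$ times, starting with $\delta=\delta_l$. The successive values of $\lambda c_l^2\delta$ sum to at most $\delta_l$, and the final value of $\delta$ is at most $\varepsilon2^{-l}$. Nonexpansiveness gives
$$\|\Phi^{N_l}(Ep_{l-1})-Ep_l\|\le\delta_l\|Ca_l\|+4\varepsilon2^{-l}. \tag{13}$$

Suppose piece $l$ lies on arc $s$. Then $a_l$ is orthogonal to all tangents outside arcs $s-1$, $s$ and $s+1$. In particular $\langle a_i,a_l\rangle=0$ for $i<s$, so $\|Ca_l\|\le\varepsilon2^{1-s}$. The numbers $\delta_l$ on one arc sum to at most $\pi/2$. Summing (13), we find
$$\|\Phi^{N_1+\dots+N_l}(Ep_0)-Ep_l\|\le(2\pi+4)\varepsilon<0.11\qquad\text{for all }l.$$
The points $Ep_l$ at the ends of the arcs have mutual distances at least $1/\sqrt2$. Thus the orbit of $Ep_0$ under $\Phi$ is not Cauchy.

*Step 3: passage to DRS.* On the Hilbert direct sum of countably many copies of $\ell^2\times\ell^2$, define the linear isometry
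$$W(z_0,z_1,z_2,\dots)=(\Pi_Vz_0,\ z_0-\Pi_Vz_0,\ z_1,\ z_2,\dots).$$
Identify this space with $\ell^2$ by enumerating coordinates, and apply Lemma 2. Start from $w^1=L(Ep_0,0,0,\dots)$. Then $w^k=Lu^k$, where
$$u^{k+1}=(1-\tfrac\lambda2)u^k+\tfrac\lambda2|Wu^k| .$$
The first block $u_0^k$ satisfies $\Pi_Vu_0^{k+1}=\Phi(\Pi_Vu_0^k)$. By Step 2, the sequence $u^k$ is not Cauchy. Neither is $w^k$, nor is $x^k$, since $L^*x^k=u^k/2$. ∎

The subspace constructed here has infinite codimension. Theorem 4 does not address the case of finite codimension considered in [9].

## 5. Separate use of the two projections

By Theorem 2, a continuous method of the form (7) gains nothing in the worst case from the structure of (2). A gain becomes possible once the intermediate reflections are used.

The $O(1/N)$ ergodic rate of the Peaceman–Rachford iteration is known [12]. Exact complexity with separate projection oracles is studied, through the angles between subspaces, in the recent preprint [25]. We show that the following average is exactly optimal for general convex sets. The lower bound uses a standard chain construction and Nemirovski's resisting oracle [20].

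> **Algorithm 2** (average of alternating reflections).
> **Parameter:** number of projections $m\ge1$.
> **Input:** $z^0\in P$.
> i) For $k=1,\dots,m$, set $z^k=R_Qz^{k-1}$ if $k$ is odd and $z^k=R_Pz^{k-1}$ if $k$ is even.
> ii) Return $\bar z=(z^0+\dots+z^m)/(m+1)$.

**Theorem 5.** *If $\operatorname{dist}(z^0,P\cap Q)\le\rho$, Algorithm 2 satisfies*
$$\operatorname{dist}(\bar z,P)+\operatorname{dist}(\bar z,Q)\le\frac{\rho}{m+1}.$$
*In dimension at least $2m+2$, no deterministic method using $m$ projections, in any order and at any points, has a smaller worst-case bound.*

*Proof.* Let $C_k=Q$ for odd $k$ and $C_k=P$ for even $k$. Then $z^0\in C_0$ and $(z^{k-1}+z^k)/2\in C_k$. Pairing terms from the end shows that the average of $z^0,\dots,z^k$ belongs to $C_k$. In particular, $\bar z\in C_m$.

The average of $z^0,\dots,z^{m-1}$ belongs to the other set, $C_{m-1}$. Replacing $z^m$ in $\bar z$ by its projection onto $C_{m-1}$ therefore gives a point of $C_{m-1}$. Since reflections do not increase the distance to $P\cap Q$,
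$$\operatorname{dist}(\bar z,C_{m-1})\le\frac{\operatorname{dist}(z^m,C_{m-1})}{m+1}\le\frac\rho{m+1}.$$

For the lower bound, take $z^0=0$ and orthonormal vectors $v_1,\dots,v_{m+1}$. Put $\xi_j(x)=\langle v_j,x\rangle$ for $j\ge1$, and let $\xi_0$ be the constant $\rho/\sqrt{m+1}$. Among the equations
$$\xi_j(x)=\xi_{j-1}(x),\qquad j=1,\dots,m+1,$$
let those with odd $j$ define $Q$ and those with even $j$ define $P$. Then $0\in P$ and $\operatorname{dist}(0,P\cap Q)=\rho$.

Choose $v_k$ during the run, orthogonal to the first $k$ queries and to $v_1,\dots,v_{k-1}$. The output $z$ counts as query $m+1$. This is possible in dimension $2m+2$. Query $k$ satisfies every equation with $j>k$, and the equations of each set have mutually orthogonal normals. The answer to query $k$ therefore depends only on $v_1,\dots,v_k$, so the construction is consistent.

Since $\xi_{m+1}(z)=0$,
$$\frac{\rho}{\sqrt{m+1}}=\sum_{j\text{ odd}}(\xi_{j-1}-\xi_j)(z)+\sum_{j\text{ even}}(\xi_{j-1}-\xi_j)(z).$$
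The two sums are affine functions that vanish on $Q$ and on $P$, respectively. Each has gradient of norm at most $\sqrt{m+1}$. Hence $\operatorname{dist}(z,Q)+\operatorname{dist}(z,P)\ge\rho/(m+1)$. ∎

To compare this with general inclusions, let $\|w^1-w^\star\|\le\rho$, and run Algorithm 2 from $z^0=\Pi_Pw^1$ with $m=2N-1$. This takes $N$ projections onto each set. The point $z^0$ is within $\rho$ of $\Pi_Pw^\star\in P\cap Q$, and $\bar z\in Q$. With $x=\Pi_P\bar z$, firm nonexpansiveness of $\Pi_Q$ gives
$$\|\hat T_1\bar z-\bar z\|=\|\Pi_Q(2x-\bar z)-x\|\le\|x-\bar z\|\le\frac{\rho}{2N}.$$
For problem (1), the best residual that a deterministic method can guarantee with $N$ evaluations of each resolvent at the given stepsize is $\rho/(N+1)$. Halpern's iteration attains it [17], and the lower bound follows from Park and Ryu [23] by taking $B=0$. Separate use of the projections thus gains an asymptotic factor of two that no continuous DR-based method can obtain.
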